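# When Does the Extended Dai–Yuan Conjugate Gradient Parameter Converge without Spectral Scaling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmaeili, Rostami and Kimiaei modified the numerator of the Dai–Yuan parameter by giving a weight $\eta\in(0,1)$ to the largest of the last $M+1$ squared gradient norms, where $M\ge1$. We ask how this parameter behaves in the standard conjugate gradient recursion, without their spectral scaling. For strictly convex quadratics and exact line searches we give a complete answer: the method converges if and only if the memory never changes the numerator. From every other starting point the gradients stay bounded away from zero, although the ratio of the new parameter to the Dai–Yuan parameter tends to one. For $C^2$ functions, exact line searches and $\eta M\ge1/2$, no infinite run converges to a minimizer whose Hessian is positive definite with distinct eigenvalues. The constant $1/2$ is best possible. This nonconvergence result extends to a line search of strong Wolfe type with tolerance $\sigma$ when $(1-\sigma)\eta M\ge1/2$. It applies to almost every compressive sensing problem with a fixed smoothing parameter.

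*Mathematics Subject Classification.* Primary 90C30; Secondary 65K05.

*Keywords.* Conjugate gradient method, Dai–Yuan parameter, Gradient memory, Nonconvergence, Compressive sensing.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is twice continuously differentiable.

**Notation:** The norm $\|\cdot\|$ is Euclidean. For iterates $x_k$ we put $f_k:=f(x_k)$, $g_k:=\nabla f(x_k)$, $a_k:=\|g_k\|^2$, $s_k:=x_{k+1}-x_k$ and $y_k:=g_{k+1}-g_k$. The letters $c,C$ denote positive constants that may depend on the run but not on the iteration indices. We write $p_k\asymp q_k$ if $cq_k\le p_k\le Cq_k$ for all large $k$.

A conjugate gradient method for (1) has the form

$$x_{k+1}:=x_k+\alpha_kd_k,\qquad d_0:=-g_0,\qquad d_k:=-g_k+\beta_kd_{k-1}.\tag{2}$$

Two classical parameters are

$$\beta_k^{FR}:=\frac{a_k}{a_{k-1}}\quad\text{(Fletcher–Reeves [5])},\qquad \beta_k^{DY}:=\frac{a_k}{d_{k-1}^Ty_{k-1}}\quad\text{(Dai–Yuan [1])}.$$

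On a strictly convex quadratic with exact line searches, both give the finite method of Hestenes and Stiefel [7], which we call CG.

To keep the numerator of $\beta_k^{DY}$ from becoming small far from the solution, Esmaeili, Rostami and Kimiaei [4] introduced

$$\beta_k^N:=\frac{\Gamma_k}{d_{k-1}^Ty_{k-1}},\qquad \Gamma_k:=\eta G_k+(1-\eta)a_k,\qquad G_k:=\max_{0\le j\le\min\{k,M\}}a_{k-j}.\tag{3}$$

Here $\eta\in(0,1)$ and $M\ge1$, and we take the longest window that [4] allows. Their preferred values are $\eta=0.1$ and $M=10$. They combine (3) with a spectral parameter, which multiplies $g_k$ in (2) and secures descent. Under accurate line searches, however, descent is automatic. It is therefore natural to ask whether $\beta_k^N$ works in (2) on its own, as the classical parameters do.

Parameters above the classical ones are known to be unsafe in the worst case. Gilbert and Nocedal [6] proved convergence for $|\beta_k|\le\beta_k^{FR}$ under a strong Wolfe search, and gave an example of failure when this bound is multiplied by a constant larger than one. Hu and Storey [8] gave sufficient conditions that allow a controlled excess. The closest work is that of Dai and Yuan [2]. They found an interval of safe ratios $\beta_k/\beta_k^{DY}$, with upper end one, and a convex quadratic example showing that ratios outside it can fail.

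Recent counterexamples concern the DFP method [10], BFGS-type methods [3], and the vector Fletcher–Reeves and Dai–Yuan methods [11]. Like the earlier ones, they exhibit particular bad instances. They do not decide the behaviour of (3), where the excess over $\beta_k^{DY}$ is produced by the iteration itself and can tend to zero.

**Content.** We prove statements that cover every starting point.

- On every strictly convex quadratic with exact line searches, (2)–(3) converges exactly when the memory is never used (Theorem 3.6). Otherwise the values approach a nonoptimal limit at rate $1/k$, and the iterates have no limit.
- If $2(1-\sigma)\eta M\ge1$, where $\sigma$ is the tolerance of the line search (4) below, no infinite run converges to a minimizer whose Hessian is positive definite with distinct eigenvalues (Theorem 3.7).
- For exact line searches this threshold is sharp (Theorem 3.8).

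Section 2 specifies the method, and Section 3 contains the main results. Section 4 gives explicit families of failures and two modifications that converge on strongly convex functions. Section 5 treats compressive sensing, and Section 6 concludes.

## 2. The unscaled extended Dai–Yuan method

Fix $\sigma\in[0,1)$. We accept any step-size $\alpha_k>0$ such that

$$f_{k+1}\le f_k,\qquad \Gamma_{k+1}\,|g_{k+1}^Td_k|\le\sigma\,a_{k+1}\,|g_k^Td_k|.\tag{4}$$

> **Algorithm 1: Unscaled extended Dai–Yuan method**
>
> **Input:** $x_0\in\mathbb R^n$, $\eta\in(0,1)$, an integer $M\ge1$, and $\sigma\in[0,1)$.
>
> 1. Set $k:=0$.
> 2. If $g_k=0$, stop.
> 3. Compute $d_k$ from (2) with $\beta_k=\beta_k^N$.
> 4. Choose $\alpha_k>0$ satisfying (4) and set $x_{k+1}:=x_k+\alpha_kd_k$.
> 5. Increase $k$ by one and return to Step 2.

A run is called *infinite* if no $g_k$ vanishes. We make three comments.

- When $\Gamma_{k+1}=a_{k+1}$, the second inequality in (4) is the strong Wolfe curvature condition. The case $\sigma=0$ means $g_{k+1}^Td_k=0$, and we call it *exact line search*.
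- The ratio $\rho_k:=\beta_k^N/\beta_k^{DY}=\Gamma_k/a_k$ satisfies, by the weighted arithmetic–geometric mean inequality,
$$\rho_k\ge(G_k/a_k)^\eta\ge\max\{1,\,a_{k-1}/a_k\}^{\eta}.\tag{5}$$
Thus each fall of the gradient norm enlarges the parameter, and a later rise does not compensate for it.
- Algorithm 1 is not the NSCG algorithm of [4], which also has a spectral parameter, a Fletcher–Reeves branch and a nonmonotone Armijo search. Our theorems concern the parameter (3) in the recursion (2).

## 3. Convergence theory

Following [1], we normalize the directions by their slopes. Put

$$u_k:=\frac{d_k}{-g_k^Td_k},\qquad U_k:=\|u_k\|,\qquad v_k:=\frac{u_k}{U_k},\qquad r_k:=g_k^Tu_{k-1},\qquad T_k:=U_k\|g_k\|.$$

Then $g_k^Tu_k=-1$, and $1/T_k$ is the cosine of the angle between $d_k$ and $-g_k$.

**Lemma 3.1.** *Whenever $g_k\neq0$, we have $g_k^Td_k\le-(1-\sigma)a_k$. If also $k\ge1$, then with $m_k:=\rho_k/(1-(\rho_k-1)r_k)>0$,*

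$$u_k=m_k\Big(u_{k-1}-\frac{1+r_k}{\rho_k}\,\frac{g_k}{a_k}\Big),\tag{6}$$

$$U_k^2\ge\max\{\rho_k^{1-\sigma},\rho_k/2\}^2\,U_{k-1}^2+\frac{1-\sigma^2}{a_k}.\tag{7}$$

*For $\sigma=0$,*

$$u_k=\rho_ku_{k-1}-g_k/a_k,\qquad U_k^2=\rho_k^2U_{k-1}^2+1/a_k.\tag{8}$$

*Proof.* The descent bound is clear for $k=0$. Assume it for $k-1$, and omit the index $k$ from $a,g,\rho,r,m$. Condition (4) gives $\rho|r|\le\sigma$, so $1+r>0$ and

$$d_k=-g+\frac{\rho a}{1+r}u_{k-1},\qquad -g^Td_k=a\Big(1-\frac{\rho r}{1+r}\Big)\ge(1-\sigma)a.$$

This shows that $m>0$, and division gives (6). Equivalently, $u_k=m(u_{k-1}-rg/a)-g/a$. The two terms are orthogonal, so

$$U_k^2=m^2\big(U_{k-1}^2-r^2/a\big)+1/a,$$

where the bracket is nonnegative. Taking $r=0$ gives (8). In general,

$$1-(\rho-1)r\le1+\sigma(1-1/\rho)\le\min\{\rho^\sigma,2\}.$$

Hence $\bar m:=\max\{\rho^{1-\sigma},\rho/2\}$ satisfies $\bar m\le\min\{m,\rho\}$. Replacing $m$ by $\bar m$ and using $\bar m|r|\le\sigma$ proves (7). □

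We use the following assumptions.

**(H1)** $f$ is a quadratic with positive definite Hessian $H$ and minimizer $x^*$.

**(H2)** $x_k\to x^*$, where $\nabla f(x^*)=0$ and $H:=\nabla^2f(x^*)$ is positive definite.

**(H3)** The eigenvalues of $H$ are distinct.

In the proofs we normalize $x^*=0$ and $f(x^*)=0$. Consider an infinite run under (H1) or (H2). Then

$$g_k=Hx_k+o(\|x_k\|),\qquad y_k=Hs_k+o(\|s_k\|),\qquad a_k\asymp f_k\asymp\|x_k\|^2.$$

Since $f_k$ is nonincreasing,

$$a_k\le Ca_i\qquad\text{for all large }i\text{ and all }k\ge i.\tag{9}$$

The identity $y_k^Tu_k=1+r_{k+1}$ gives

$$\|s_k\|\,U_k\,\big(v_k^THv_k+o(1)\big)=1+r_{k+1}\in[1-\sigma,1+\sigma].\tag{10}$$

For large $k$ the function $f$ is convex on $[x_k,x_{k+1}]$, so $f_k-f_{k+1}\le-g_k^Ts_k=\|s_k\|/U_k$. Consequently, for large $k$,

$$\delta_k:=\frac{\|s_k\|}{\|x_k\|}\asymp\frac1{T_k},\qquad f_{k+1}\ge\Big(1-\frac C{T_k^2}\Big)f_k.\tag{11}$$

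Powell [13] observed that the Fletcher–Reeves method can take long sequences of short steps when $T_k$ is large. We show that in this regime the rescaled iterates of Algorithm 1 approach solutions of

$$z'=v,\qquad v'=-\frac{v^THv}{\|Hz\|^2}\,Hz,\tag{12}$$

the geodesic equation of an ellipsoid. The next lemma uses its classical first integral, due to Joachimsthal [9].

**Lemma 3.2.** *Let $H$ be positive definite and satisfy (H3). If $(z,v)$ solves (12) on an interval of positive length, with $z\ne0$ and $\|v\|=1$, then $\|Hz\|$ is not constant there.*

*Proof.* Put $\varphi:=\|Hz\|^2$ and $\psi:=v^THv$. Then $\varphi'=2v^TH^2z$ and $\psi'=-2(\psi/\varphi)v^TH^2z$, so $\varphi\psi$ is constant.

If $\varphi$ were constant, then $\omega:=\psi/\varphi>0$ would be constant and $z''=-\omega Hz$. In an orthonormal eigenbasis of $H$ we would have $z_i=A_i\cos(\sqrt{\omega\lambda_i}\,t+\xi_i)$, and

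$$\varphi=\tfrac12\sum_i\lambda_i^2A_i^2\Big(1+\cos\big(2\sqrt{\omega\lambda_i}\,t+2\xi_i\big)\Big).$$

The frequencies are positive and distinct. Hence constancy forces all $A_i=0$, contrary to $z\neq0$. □

Let $\Lambda(i,k):=\sum_{j=i}^{k-1}\delta_j$. We call an index interval $[i,k]$ a *block* if $1/4\le\Lambda(i,k)\le1/2$.

**Lemma 3.3.** *Consider an infinite run under (H1) or (H2). Suppose that (H3) holds and $T_k\to\infty$. Then $\rho_k\to1$. Moreover, there is $c_0>0$ such that every block $[i,k]$ with $i$ sufficiently large contains an index $j$ with $|\log(a_j/a_i)|\ge c_0$.*

*Proof.* By (11), $\delta_k\to0$. Since $\|y_k\|\le C\delta_k\|g_k\|$, we get $a_{k+1}/a_k\to1$ and hence $\rho_k\to1$.

By (6), $v_{k+1}$ is the unit vector in the direction of $v_k-w_k$, where

$$w_k:=\frac{1+r_{k+1}}{\rho_{k+1}U_k}\,\frac{g_{k+1}}{a_{k+1}}=\|s_k\|\frac{v_k^THv_k}{\|Hx_k\|^2}Hx_k+o(\delta_k).$$

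The second equality follows from (10). We have $\|w_k\|=O(\delta_k)$. Also $v_k^Tg_{k+1}=r_{k+1}/U_k$, which gives $v_k^Tw_k=O(\delta_k^2)$. Thus $\|v_k-w_k\|=1+O(\delta_k^2)$, and

$$x_{k+1}=x_k+\|s_k\|v_k,\qquad v_{k+1}=v_k-\|s_k\|\frac{v_k^THv_k}{\|Hx_k\|^2}Hx_k+o(\delta_k).\tag{13}$$

Suppose that no suitable $c_0$ exists. Then there are blocks $[i,k]$ with $i\to\infty$ and $\max_{i\le j\le k}|\log(a_j/a_i)|\to0$. On each of them put

$$z_j:=\frac{x_j}{\|x_i\|},\qquad t_j:=\sum_{l=i}^{j-1}\frac{\|s_l\|}{\|x_i\|}=\sum_{l=i}^{j-1}\delta_l\|z_l\|.$$

Since $\Lambda(i,k)\le1/2$, we have $1/2\le\|z_j\|\le2$. Since $\Lambda(i,k)\ge1/4$, we have $t_k\ge1/8$.

By (13), the points $(t_j,z_j,v_j)$ define Euler polygons for (12) whose mesh and total local error tend to zero. The polygons are uniformly Lipschitz, and their nodes lie in a compact set on which the vector field is smooth. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,1/8]$ to a solution of (12) with $\|z\|\ge1/2$ and $\|v\|=1$.

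Finally, $a_j/\|x_i\|^2=\|Hz_j\|^2+o(1)$ uniformly on the blocks. So $\|Hz\|$ is constant along the limit, which contradicts Lemma 3.2. □

By (5), this oscillation of the gradient norm forces the directions to grow.

**Lemma 3.4.** *Under the assumptions of Lemma 3.3, $T_k\ge ck$ for large $k$, and $\lim_kf_k>f(x^*)$. In particular, these assumptions cannot hold under (H2).*

*Proof.* Take $i$ so large that the preceding estimates apply and $\delta_j\le1/4$ for $j\ge i$. Then $[i,k]$ contains at least $2\Lambda(i,k)-1$ consecutive blocks. By Lemma 3.3,

$$V:=\sum_{j=i}^{k-1}|\log(a_j/a_{j+1})|\ge c_0\big(2\Lambda(i,k)-1\big).$$

Together with (9), this gives

$$\sum_{j=i}^{k-1}\max\{0,\log(a_j/a_{j+1})\}=\tfrac12\big(V+\log(a_i/a_k)\big)\ge c_0\Lambda(i,k)-C.$$

Put $c_1:=(1-\sigma)\eta c_0$. From (5) and (7),

$$\log(U_k/U_i)\ge c_1\Lambda(i,k)-C.$$

By (11) and $\delta_j\to0$, there is $i_0$ such that, for $k>i\ge i_0$,

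$$\log(a_i/a_k)\le C+C\sum_{j=i}^{k-1}\delta_j^2\le C+c_1\Lambda(i,k).$$

The last two estimates yield $T_i\le CT_ke^{-c_1\Lambda(i,k)/2}$. Since $\delta_iT_i\ge c$ and $\delta_i=\Lambda(i,k)-\Lambda(i+1,k)$, we obtain

$$k-i_0\le C\sum_{i=i_0}^{k-1}\delta_iT_i\le CT_k\sum_{i=i_0}^{k-1}\delta_ie^{-c_1\Lambda(i,k)/2}\le CT_k\int_0^\infty e^{-c_1t/2}\,dt.$$

Thus $T_k\ge ck$. Now (11) gives $f_{k+1}\ge(1-C/k^2)f_k$, so $f_k$ has a positive limit. □

It remains to show that convergence would force $T_k\to\infty$. For quadratics we use a quantity that vanishes along CG. Its vanishing underlies the formula of Hestenes and Stiefel for the Euclidean error [7, Section 6].

**Lemma 3.5.** *Let $f(x)=\frac12x^THx$ with $H$ positive definite, and let $\sigma=0$. For $g_k\ne0$ put $I_k:=x_k^Tu_k+2f_kU_k^2$. Then $I_0=0$, $I_k\le CT_k^2$, and*

$$I_k=x_{k+1}^Tu_k+2f_{k+1}U_k^2,\tag{14}$$

$$I_k=\rho_kI_{k-1}+2\rho_k(\rho_k-1)f_kU_{k-1}^2\qquad(k\ge1).\tag{15}$$

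*Proof.* We have $x_k^Tg_k=2f_k$ and $u_0=-g_0/a_0$, so $I_0=0$. The upper bound follows from $\|x_k\|\le C\|g_k\|$, $f_k\le Ca_k$ and $T_k\ge1$.

With $t:=1/(u_k^THu_k)$, the exact step gives $x_{k+1}=x_k+tu_k$ and $2f_{k+1}=2f_k-t$. This proves (14). By (8),

$$I_k=\Big(\rho_kx_k^Tu_{k-1}-\frac{2f_k}{a_k}\Big)+\Big(2\rho_k^2f_kU_{k-1}^2+\frac{2f_k}{a_k}\Big).$$

Substituting (14) at index $k-1$ gives (15). □

We can now settle the quadratic case.

**Theorem 3.6.** *Assume (H1), and let $\sigma=0$, $\eta\in(0,1)$, $M\ge1$ and $x_0\ne x^*$. Let $\hat g_0,\dots,\hat g_p$ be the gradients generated by CG from $x_0$, where $p$ is the first index with $\hat g_p=0$. If*

$$\|\hat g_0\|\le\|\hat g_1\|\le\dots\le\|\hat g_{p-1}\|,\tag{16}$$

*then Algorithm 1 coincides with CG. Otherwise the run is infinite, $\inf_k\|g_k\|>0$, and $\{x_k\}$ has no limit. In that case, with $f_\infty:=\lim_kf_k>f(x^*)$,*

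$$f_k-f_\infty\asymp\frac1k,\qquad\|x_{k+1}-x_k\|\asymp\frac1k,\qquad\frac{\beta_k^N}{\beta_k^{DY}}=1+O\Big(\frac1k\Big).$$

*Proof.* Under (16), induction gives $\rho_k=1$ for $1\le k<p$, so the two methods coincide.

Otherwise, let $l\le p-1$ be the first index with $\|\hat g_l\|<\|\hat g_{l-1}\|$. The methods agree up to $x_l$, and $\rho_l>1$. By (15), $I_l>0$. By (15) and (5), as long as $g_k\neq0$,

$$I_k\ge I_l\prod_{j=l+1}^k\rho_j\ge I_l\,(a_l/a_k)^\eta>0\qquad(k\ge l).\tag{17}$$

If $x_{k+1}=0$, then (14) would give $I_k=0$. Hence the run is infinite.

The run lies in the invariant subspace $\operatorname{span}\{H^jx_0:j\ge0\}$, on which $H$ has distinct eigenvalues. Restricting $f$ to this subspace, we may assume (H3).

Suppose that $\inf_ka_k=0$. Then $f_k\to0$ by monotonicity, so $a_k\to0$. By (17) and Lemma 3.5, $T_k\to\infty$. Lemma 3.4 then gives $\lim_kf_k>0$, a contradiction. Therefore $a_k\asymp1$.

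Now (8) gives $U_k^2\ge U_{k-1}^2+c$. Thus $T_k\asymp U_k\to\infty$, and Lemmas 3.3 and 3.4 apply. They give $\rho_k\to1$ and $U_k\ge ck$, and then (8) gives $U_k/U_{k-1}\to1$. Since $\|s_k\|\asymp1/U_k$ by (10),

$$\rho_k-1\le C\sum_{j=1}^M\|s_{k-j}\|\le\frac C{U_k},\qquad U_k\le\rho_kU_{k-1}+a_k^{-1/2}\le U_{k-1}+C.$$

Hence $U_k\asymp k$. The three rates follow, since $f_k-f_{k+1}=1/(2u_k^THu_k)\asymp k^{-2}$.

Finally, $\delta_k\asymp1/k$, so there are blocks starting arbitrarily late. By Lemma 3.3, $\log a_k$ does not converge, and so neither does $x_k$. □

Lemma 3.5 is special to quadratics. For general functions, a sufficiently strong memory takes its place.

**Theorem 3.7.** *Let $2(1-\sigma)\eta M\ge1$, and let $x^*$ be a stationary point of $f\in C^2$ with positive definite Hessian $H$.*

1. *If the eigenvalues of $H$ are distinct, no infinite run of Algorithm 1 converges to $x^*$.*
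2. *For any such $H$, with or without repeated eigenvalues, an infinite run converging to $x^*$ satisfies $f_k-f(x^*)\ge ck^{-C}$ for large $k$. In particular, it does not converge R-linearly.*

*Proof.* Consider an infinite run satisfying (H2), and put

$$B_k:=(a_ka_{k-1}\cdots a_{k-M+1})^{1/M},\qquad E_k:=B_kU_k^2.$$

By (5) and the assumption on the parameters, for $k\ge M$,

$$\rho_k^{2(1-\sigma)}\ge(G_k/a_k)^{1/M}\ge(a_{k-M}/a_k)^{1/M}=B_{k-1}/B_k.$$

Hence (7) and (9) give, for large $k$,

$$E_k\ge E_{k-1}+(1-\sigma^2)B_k/a_k\ge E_{k-1}+c.$$

Next, $\rho_k^2a_k\ge\Gamma_k\ge\eta G_k\ge\eta B_{k-1}$. Using the other term of the maximum in (7), we get

$$T_k^2\ge\tfrac14\rho_k^2a_kU_{k-1}^2\ge\tfrac\eta4E_{k-1}\ge ck.$$

By (11), $f_{k+1}\ge(1-C/k)f_k$ for large $k$, which proves part 2. Since $T_k\to\infty$, Lemma 3.4 rules out (H3), which proves part 1. □

For exact line searches, the condition $2\eta M\ge1$ cannot be weakened. In the next proof we interpolate through the convex conjugate, a device familiar from [14].

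**Theorem 3.8.** *Let $\sigma=0$ and $2\eta M<1$. There is a strongly convex $f\in C^\infty(\mathbb R^2)$ with bounded Hessian, and with distinct Hessian eigenvalues at its minimizer, on which some infinite run of Algorithm 1 converges R-linearly.*

*Proof.* **Step 1: the gradient norms.** The function $q\mapsto q(1-\eta+\eta q^{-M})^2$ has value $1$ and derivative $1-2\eta M>0$ at $q=1$. Fix $q\in(0,1)$ at which its value $h$ is less than $1$, and put $T_*:=(1-h)^{-1/2}$.

Prescribe $a_k:=q^k$ for $k\ge1$, with $a_0\ge1$ to be chosen. Define $\rho_k:=\Gamma_k/a_k$ from these numbers, and set

$$h_k:=\rho_k^2a_k/a_{k-1},\qquad T_0:=1,\qquad T_k^2:=1+h_kT_{k-1}^2.$$

For $1\le k\le M$ we have $\rho_k=1-\eta+\eta a_0q^{-k}$. Hence $h_1\le\dots\le h_M$, and so $T_0\le\dots\le T_M$. For $k>M$ we have $h_k=h$.

If $a_0=1$, then all $h_k\le h$, so $T_M<T_*$. As $a_0\to\infty$, we have $T_M\ge T_1\to\infty$. Choose $a_0$ with $T_M=T_*$. Then $\{T_k\}$ is nondecreasing and equals $T_*$ for $k\ge M$.

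**Step 2: the gradients and directions.** Let $\gamma_k:=\arcsin(1/T_k)$, $\phi_0:=0$ and $\phi_{k+1}:=\phi_k+(-1)^k\gamma_k$. Define

$$g_k:=(-1)^k\sqrt{a_k}\,(\cos\phi_k,\sin\phi_k)^T,\qquad u_k:=\frac{T_k}{\sqrt{a_k}}(-\sin\phi_{k+1},\cos\phi_{k+1})^T.$$

Then $u_0=-g_0/a_0$, $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=0$. The component of $u_k$ in the direction of $u_{k-1}$ is

$$\frac{T_k\cos\gamma_k}{\sqrt{a_k}}=\sqrt{\frac{T_k^2-1}{a_k}}=\rho_k\|u_{k-1}\|.$$

Hence (8) holds.

Since $\gamma_k$ is nonincreasing, the alternating series bound gives $|\phi_j-\phi_{i+1}|\le\gamma_i$ for $j>i$. Therefore

$$|u_i^Tg_j|=T_i\sqrt{a_j/a_i}\;|\sin(\phi_j-\phi_{i+1})|\le\sqrt q<1\qquad(j>i).\tag{18}$$

**Step 3: the iterates with $k\ge M$.** Put $\gamma:=\gamma_M$. Rotate the plane so that $\phi_k=-(-1)^k\gamma/2$ for $k\ge M$. For these $k$,

$$g_k=q^{k/2}\big((-1)^k\cos\tfrac\gamma2,\,-\sin\tfrac\gamma2\big)^T,\qquad u_k=T_*q^{-k/2}\big(-(-1)^k\sin\tfrac\gamma2,\,\cos\tfrac\gamma2\big)^T.$$

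Let

$$H:=\operatorname{diag}\big((1+\sqrt q)\cot\tfrac\gamma2,\ (1-\sqrt q)\tan\tfrac\gamma2\big),\qquad x_k:=H^{-1}g_k\quad(k\ge M).$$

The first diagonal entry of $H$ exceeds $1$, and the second lies in $(0,1)$. Direct substitution gives $x_{k+1}-x_k=(q^k/T_*)u_k$.

**Step 4: the function.** Start with $\Phi(g):=\frac12g^TH^{-1}g$, and treat $i=M-1,\dots,0$ in turn. Suppose that $\nabla\Phi(g_j)=x_j$ for all $j>i$. For $t>0$ put

$$x_i:=x_{i+1}-tu_i,\qquad w:=x_i-\nabla\Phi(g_i).$$

As $t\to\infty$, we have $w/t\to-u_i$. The $g_j$ are bounded and $-u_i^Tg_i=1$. So by (18) we can fix $t$ and $\xi>0$ such that $w^Tg_j<\xi<w^Tg_i$ for all $j>i$.

Choose a convex $\chi\in C^\infty(\mathbb R)$ with bounded second derivative, vanishing on $(-\infty,\xi]$, and with $\chi'(w^Tg_i)=1$. Add $\chi(w^Tg)$ to $\Phi$. This gives $\nabla\Phi(g_i)=x_i$, and leaves $\Phi$ unchanged near $0$ and near each $g_j$ with $j>i$.

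The final $\Phi$ is smooth and strongly convex with bounded Hessian. Its conjugate $f:=\Phi^*$ has the same properties, and $\nabla f=(\nabla\Phi)^{-1}$. Thus $\nabla f(x_k)=g_k$ for all $k$, the minimizer is $0$, and $\nabla^2f(0)=H$.

Each step is a positive multiple of $u_k$ and satisfies $g_{k+1}^Tu_k=0$. By (8), $\{x_k\}$ is the run of Algorithm 1 from $x_0$. It satisfies $\|x_k\|\asymp q^{k/2}$. □

## 4. Explicit failures and two modifications

Condition (16) is restrictive, as the following consequence of Theorem 3.6 shows.

**Corollary 4.1.** *Assume (H1) and $\sigma=0$, and let $\kappa$ be the condition number of $H$. For all $\eta\in(0,1)$ and $M\ge1$, Algorithm 1 has $\inf_k\|g_k\|>0$ in each of the following cases.*

1. *$\kappa<3+2\sqrt2$, and $x_0-x^*$ is neither zero nor an eigenvector of $H$.*
2. *$H$ has more than $1+\frac12\sqrt\kappa\,\log(2\sqrt\kappa)$ distinct eigenvalues, and $x_0-x^*$ has a nonzero component in every eigenspace.*

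*Proof.* In case 1 we have $\hat g_1\ne0$, and the Kantorovich inequality gives

$$\frac{\|\hat g_1\|^2}{\|g_0\|^2}=\frac{\|g_0\|^2\|Hg_0\|^2}{(g_0^THg_0)^2}-1\le\frac{(\kappa-1)^2}{4\kappa}<1.$$

In case 2, $p$ is the number of distinct eigenvalues. After $j$ steps, CG reduces the $H$-norm of the error to at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$ times its initial value [12, Section 5.1]. Hence

$$\|\hat g_{p-1}\|\le2\sqrt\kappa\,e^{-2(p-1)/\sqrt\kappa}\,\|g_0\|<\|g_0\|.$$

In both cases (16) fails. □

For example, on $f(\xi_1,\xi_2)=\xi_1^2+2\xi_2^2$ with exact line searches, the method fails from every point off the coordinate axes, however small $\eta>0$ is.

The failure depends both on the maximum in (3) and on the absence of scaling.

**Proposition 4.2.** *Let $f$ be strongly convex with $L$-Lipschitz gradient, and use exact line searches.*

1. *Fix $0<\nu<\infty$. If $G_k$ is replaced, for $k\ge M$, by the power mean $\big(\frac1{M+1}\sum_{j=0}^Ma_{k-j}^\nu\big)^{1/\nu}$, then every run terminates at or converges to the minimizer.*
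2. *If $d_k:=-\theta_k^1g_k+\beta_k^Nd_{k-1}$ for all $k\ge1$, where $\theta_k^1:=(1+\eta)G_k/a_k$ is the spectral parameter of [4], then every run terminates or converges R-linearly.*

*Proof.* Consider an infinite run and normalize $\min f=0$. Exact line searches give $f_k-f_{k+1}\ge1/(2LU_k^2)$.

For part 1, the identities (8) remain valid with the new ratios $\rho_k>0$. Suppose that $\inf_ka_k>0$, so that $\ell_k:=\log a_k$ is bounded. Strong convexity gives $f_k-f_{k+1}\ge c\|s_k\|^2$, and hence $\sum_k(\ell_{k+1}-\ell_k)^2<\infty$. By Taylor's theorem,

$$\log\rho_k=\frac\eta{M+1}\sum_{j=1}^M(\ell_{k-j}-\ell_k)+O\Big(\sum_{j=1}^M(\ell_{k-j}-\ell_k)^2\Big).$$

The linear terms telescope and the remainders are summable. Thus all products $\rho_{i+1}\cdots\rho_k$ are uniformly bounded, and (8) gives $U_k^2\le C(k+1)$. Then $\sum_k(f_k-f_{k+1})=\infty$, which is impossible. So $\inf_ka_k=0$, and monotonicity gives convergence.

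For part 2, we have $-g_k^Td_k=(1+\eta)G_k$, and so

$$u_k=\frac{\Gamma_k}{(1+\eta)G_k}u_{k-1}-\frac{g_k}{a_k}.$$

Since $\Gamma_k\le G_k$ and $f_k\le\min\{f_{k-1},Ca_k\}$, it follows that $f_kU_k^2\le(1+\eta)^{-2}f_{k-1}U_{k-1}^2+C$. Hence $f_kU_k^2$ is bounded, and $f_{k+1}\le(1-c)f_k$. □

## 5. Compressive sensing

For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the smoothed recovery problem of [4] minimizes

$$\widetilde\Psi(x):=\tfrac12\|Ax-b\|^2+\mu\sum_{i=1}^n\sqrt{x_{(i)}^2+\varepsilon},$$

where $x_{(i)}$ is the $i$th coordinate of $x$. We keep $\mu>0$ and $\varepsilon>0$ fixed.

**Corollary 5.1.** *For Lebesgue-almost every $(A,b)$ the following holds. If $2(1-\sigma)\eta M\ge1$, then every run of Algorithm 1 on $\widetilde\Psi$ either lands exactly on the minimizer after finitely many steps or satisfies $\inf_k\|g_k\|>0$.*

*Proof.* The function $\widetilde\Psi$ is coercive and real analytic. Its Hessian is the positive definite matrix $A^TA+D(x)$, where

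$$D(x):=\mu\varepsilon\operatorname{diag}\big((x_{(i)}^2+\varepsilon)^{-3/2}\big).$$

By the implicit function theorem, the unique minimizer $x^*$ depends analytically on $(A,b)$. So does the discriminant $\Delta(A,b)$ of the characteristic polynomial of $A^TA+D(x^*)$.

We show that $\Delta\not\equiv0$. Let $A$ have first row $w^T=(1,2,\dots,n)$ and all other rows zero, and let $b=(1,0,\dots,0)^T$. The optimality conditions are

$$\frac{x^*_{(i)}}{\sqrt{(x^*_{(i)})^2+\varepsilon}}=i\zeta,\qquad\zeta:=\frac{1-w^Tx^*}{\mu}.$$

Here $\zeta\ne0$, since $\zeta=0$ would give $x^*=0$ and then $\zeta=1/\mu$. Hence $D(x^*)$ has distinct diagonal entries. A repeated eigenvalue of $D(x^*)+ww^T$ would have an eigenvector orthogonal to $w$. That vector would be an eigenvector of $D(x^*)$, and thus a multiple of a coordinate vector. This is impossible because $w$ has no zero entry.

Therefore $\Delta$ vanishes only on a null set, and (H3) holds outside it. An infinite run with $\inf_k\|g_k\|=0$ would converge to $x^*$, by coercivity and monotonicity. This contradicts Theorem 3.7. □

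For $\eta=0.1$ and $M=10$, the corollary covers every $\sigma\le1/2$. It does not conflict with the recovery experiments of [4], which use the spectral parameters, vary $\varepsilon$, and multiply $\beta_k^N$ by $10^{-9}$.

## 6. Conclusion

In the standard recursion with exact line searches, one use of the memory in (3) prevents convergence on any strictly convex quadratic. For $C^2$ functions and exact line searches, $\eta M\ge1/2$ is precisely the range in which no infinite run can converge to a minimizer whose Hessian is positive definite with distinct eigenvalues. The cause is that short steps follow geodesics of the level sets, along which the gradient norm must oscillate, and the maximum converts each oscillation into further growth of the search direction.

On strongly convex functions with Lipschitz gradient and exact line searches, a power mean of finite positive order restores convergence, and so does the spectral parameter of [4]. That parameter therefore matters even when descent is automatic. We leave open whether, for $\eta M<1/2$ and nonquadratic $f$, convergent runs like those of Theorem 3.8 can arise from a set of starting points of positive measure.
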